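# Nearly optimal deterministic methods for computing multiobjective Newton directions from weighted Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton direction for $m$ objectives minimizes the maximum of $m$ quadratic models, each with its own Hessian. Cheaper schemes, such as the Newton-Gradient method, use one weighted sum of the Hessians at a time. For positive definite Hessians, we determine up to logarithmic factors how many such sums a deterministic method needs, uniformly in the dimension, to solve the Newton subproblem approximately. Jacobian evaluations of the models are also counted, and all other computation is free. If the sums are used to solve linear systems, the answer is $m^{1/3}$. If they are returned as matrices, the answer is $m^{2/7}$. Both upper bounds are polylogarithmic in the accuracy, involve no condition number, and improve on the $\sqrt m$ of interior-point methods. The first method has convex subproblems in at most $m+1$ variables, while the second has nonconvex subproblems. The lower bounds already apply to obtaining half of the Newton decrease. They use dimension $O(m^{4/3})$ and $\exp(O(m\log m))$, respectively.

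**Keywords:** Multiple objective programming, Newton method, many objectives, oracle complexity, lower bounds

**AMS subject classifications:** 49M15, 65K05, 90C25, 90C29, 90C60

## 1 Introduction

Descent methods for multiobjective optimization improve several functions $F_1,\dots,F_m$ together, without fixing their weights in advance. The steepest descent method [11] needs only their gradients. The Newton method of Fliege, Graña Drummond and Svaiter [10] minimizes the maximum of the $m$ second-order models. On strongly convex quadratic problems, one full step reaches a Pareto optimal point, whatever the conditioning. The price is that each step involves all $m$ Hessians, and recent regularized versions [12, 24] pay it too.

Gonçalves, Lima and Prudente [13] extended the Newton method to nonconvex problems and pointed out how costly it becomes when $m$ is large. They therefore also proposed a *Newton-Gradient* method, which works with a single weighted sum of the Hessians. It was much faster on their tests with many objectives. However, their Example 1 shows that its uncorrected direction may fail to yield descent even for two convex quadratics. Thus $m$ weighted Hessians determine the Newton step, while one is a poor substitute. This raises the question studied here:

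*How many weighted Hessians are needed to do the work of one multiobjective Newton step?*

Other methods based on a single metric appear in [2, 6, 7]. The rates in [6] depend on the conditioning of the objectives relative to that metric. The multiobjective lower bounds of [21] concern first-order methods and are lifted from scalar instances.

The closest results come from convex optimization. Interior-point methods [20] solve the Newton subproblem in $\sqrt m$ iterations, up to logarithms, and each iteration uses one Jacobian and one weighted Hessian. To our knowledge, this is the best earlier bound that depends only logarithmically on the accuracy and the conditioning. The exponent $1/3$ is known at low accuracy for maximum flow [8] and $\ell_\infty$ regression [4]. For a maximum of $m$ least-squares objectives, Manoj and Patel [16] reach relative accuracy $\delta$ with at most $m^{1/3}\delta^{-2/3}$ linear solves, up to logarithms. We know of no earlier lower bound that grows polynomially with $m$ for general methods using weighted Hessians.

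We answer the question for deterministic methods and positive definite Hessians, or positive definite modifications of them. We count the Jacobian evaluations of the quadratic models and the accesses to weighted Hessians. In the table, $\varepsilon\le\Delta/8$ is the error allowed in the optimal value, and $\Delta$ is an affine-invariant scale defined in section 2.

| Access to a weighted Hessian | Upper bound | Lower bound, for large $m$ | Dimension in the lower bound |
|---|---|---|---|
| Linear solves | $O(m^{1/3}\log^4(m\Delta/\varepsilon))$ | $\Omega(m^{1/3})$ | $O(m^{4/3})$ |
| The whole matrix | $O(m^{2/7}\log^4(m\Delta/\varepsilon))$ | $\Omega(m^{2/7})$ | $\exp(O(m\log m))$ |

The first lower bound covers Newton-Gradient and standard interior-point iterations, with any deterministic rule for the weights. The second row shows that combining stored weighted Hessians is strictly more powerful than solving with them one at a time. Its upper bound concerns information only, because the method solves nonconvex subproblems.

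The proofs use several earlier ideas. The outer loop combines an exponential multiplier update [22] with an invariant resembling the wide neighborhoods of primal-dual methods [23]. The inner loop is an accelerated proximal point method [14, 17]. Its exponent has the same origin as in ball acceleration [4], its cost is amortized as in [15], and its basic step is akin to iterative refinement [1]. The second method uses the polynomial designs of [9], in the way that [18] uses incoherent matrices to estimate entries of a vector. The lower bounds use a resisting oracle [19], a chain distributed among the objectives as in [5], and volumetric spanners [3].

The new ingredients are a reduction from high accuracy to polylogarithmically many well-scaled smooth problems, a local model that needs only one weighted Hessian however large the gradients are, and a construction that hides links of the chain in the null space of the queried weights.

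Section 2 fixes the problem and the cost model. Section 3 analyzes a general algorithm, and section 4 derives the two methods from it. Section 5 proves the lower bounds. Limitations and open questions are collected in section 6.

## 2 Preliminaries

Throughout, $m\ge2$, logarithms are natural, and the constants in $O(\cdot)$ are absolute. Vector inequalities hold componentwise. We write $\mathbf 1$ for the vector of ones, $\Sigma_m$ for the unit simplex, and $h_-:=\max\{-h,0\}$ for the negative part of a vector $h$. The symbol $\preceq$ denotes the semidefinite order.

### 2.1 The Newton Subproblem

Fix $x\in\mathbb R^n$ and let $g_j:=\nabla F_j(x)$. Let $B_1,\dots,B_m$ be symmetric positive definite matrices. Typically $B_j=\nabla^2F_j(x)$, plus a multiple of the identity in the nonconvex case. The Newton direction $d_N$ attains

$$\theta_N:=\min_{d\in\mathbb R^n}\max_{j}q_j(d),\qquad q_j(d):=\langle g_j,d\rangle+\tfrac12\langle B_jd,d\rangle. \tag{1}$$

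We call $d$ an *$\varepsilon$-solution* if $\max_jq_j(d)\le\theta_N+\varepsilon$. If $B_j\succeq\alpha I$ for all $j$, an $\varepsilon$-solution satisfies $\|d-d_N\|^2\le2\varepsilon/\alpha$.

Let $q:=(q_1,\dots,q_m)$. For $w\in\mathbb R^m$ and $\lambda\in\Sigma_m$, define

$$B(w):=\sum_jw_jB_j,\qquad D(\lambda):=\min_d\langle\lambda,q(d)\rangle,\qquad \Delta:=\max_j\tfrac12\langle B(\mathbf 1/m)^{-1}g_j,g_j\rangle.$$

Weak duality and convexity of the squared norm give

$$D(\lambda)\le\theta_N\le0,\qquad D(\mathbf 1/m)\ge-\Delta. \tag{2}$$

We assume $0<\varepsilon\le\Delta$ and put $Q:=m\Delta/\varepsilon\ge2$.

### 2.2 Access to the Hessians

A method learns about (1) through the following *calls*.

- **(J)** Given $d\in\mathbb R^n$, return $q(d)$ and its Jacobian $Jq(d)$.
- **(S)** Given $w\in\mathbb R^m_+\setminus\{0\}$, $\sigma\ge0$, and at most $m+1$ vectors, return their images under $(B(w)+\sigma I)^{-1}$.
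- **(M)** Given $w\in\mathbb R^m$, return the matrix $B(w)$.

The cost of a method is its total number of calls. Computation between calls is exact and unrestricted.

A call (J) amounts to one directional derivative of the Jacobian of $F$. A call (S) amounts to one Cholesky factorization followed by triangular solves, and one call (M) can simulate it. Each trial direction of the Newton-Gradient method [13] takes one call (S). So does each Newton system of a standard interior-point method for (1), since its solution lies in the range of $B(w)^{-1}Jq(d)^T$.

### 2.3 A Weighted Exponential Smoothing

Fix $\lambda\in\Sigma_m$ with positive entries, $\rho>0$, and $t\in\,]0,1/2]$. Put $b_j:=\rho/\lambda_j$. For $a\in\mathbb R^m$, define

$$\varphi(a,\tau):=\tau+\rho\sum_j\exp\Big(1+\frac{a_j-\tau}{b_j}\Big),\qquad \Psi(a):=(1-t)\langle\lambda,a\rangle+t\min_{\tau\in\mathbb R}\varphi(a,\tau). \tag{3}$$

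The minimizer $\tau(a)$ is unique, and it is smooth by the implicit function theorem. Set

$$\nu_j(a):=\lambda_j\exp\Big(1+\frac{a_j-\tau(a)}{b_j}\Big),\qquad \omega(a):=(1-t)\lambda+t\nu(a). \tag{4}$$

The optimality condition for $\tau(a)$ says that $\nu(a)\in\Sigma_m$.

**Lemma 1.** *The function $\Psi$ is smooth, convex, and nondecreasing, with gradient $\omega$. For all $a,a'\in\mathbb R^m$, we have:*

*(a) $\Psi(a)\ge\langle\lambda,a\rangle+2tm\rho$ and $\nabla^2\Psi(a)\preceq t\,\mathrm{diag}(\nu_j(a)/b_j)$;*

*(b) $\Psi(a+e)\le\Psi(a)+2\langle\omega(a),e\rangle$ whenever $0\le e\le b$;*

*(c) for every $v\in\mathbb R^m_+$,*

$$\sum_j\omega_j(a)\min\{v_j,b_j\}\le7\big[\Psi(a)-\Psi(a')-\langle\omega(a'),a-a'\rangle+\langle\omega(a'),v\rangle\big].$$

*Proof.* Partial minimization preserves convexity, and differentiation gives $\nabla\Psi=\omega\ge0$.

(a) The first inequality follows from $\exp(1+s)\ge2+s$. The second holds because $\varphi(\cdot,\tau(a))$ majorizes $\min_\tau\varphi(\cdot,\tau)$ and agrees with it at $a$.

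(b) Evaluate $\varphi(a+e,\cdot)$ at $\tau(a)$ and use $\exp(s)-1\le2s$ on $[0,1]$.

(c) Write $\nu=\nu(a)$ and $\nu'=\nu(a')$. By (4) and $\sum_j\nu'_j=1$,

$$\Psi(a)-\Psi(a')-\langle\omega(a'),a-a'\rangle=t\sum_jR_j,\qquad R_j:=b_j\Big(\nu_j-\nu_j'-\nu'_j\log\frac{\nu_j}{\nu'_j}\Big)\ge0.$$

Since $s-1-\log s\ge s/7$ for $s\ge2$, we have $\nu_jb_j\le7R_j$ when $\nu_j\ge2\nu'_j$. Otherwise, $\nu_jv_j\le2\nu'_jv_j$. In both cases, $\omega_j(a)\min\{v_j,b_j\}\le2\omega_j(a')v_j+7tR_j$. Summing over $j$ proves the claim. □

## 3 A General Algorithm for the Newton Subproblem

The following algorithm uses rough lower estimates of the individual Hessians, whose quality is measured by a parameter $\mu$. Section 4 gives two ways of obtaining them.

**Algorithm 1.** *(A General Algorithm for the Newton Subproblem)*

**Step 0.** *Let $\mu\in[1/m,3]$ be given. Compute $\Delta$ and set $d=0$, $\lambda=\mathbf 1/m$, $\ell=\Delta$, and $\rho=\Delta/m$.*

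**Step 1.** *If $4m\rho\le\varepsilon$, then* **stop** *and return $d$.*

**Step 2.** *Obtain symmetric matrices $L_1,\dots,L_m$ such that*

$$L_j\preceq B_j\preceq L_j+\frac{\mu}{\lambda_j}B(\lambda),\qquad j=1,\dots,m. \tag{5}$$

**Step 3.** *Set $\lambda_{\min}:=\min_j\lambda_j$ and $t:=1/(2-\log\lambda_{\min})$. With $\Psi$ as in (3) and $\Phi:=\Psi\circ q$, use the procedure of Lemma 5 to find $z$ such that*

$$\langle B(\lambda)^{-1}\nabla\Phi(z),\nabla\Phi(z)\rangle\le tm\rho. \tag{6}$$

**Step 4.** *Replace $(d,\ell,\lambda,\rho)$ by*

$$d^+=(1-t)d+tz,\quad \ell^+=(1-t)\ell+t\,\tau(q(z)),\quad\lambda^+=\omega(q(z)),\quad\rho^+=(1-t/2)\rho,$$

*and go to Step 1.*

The numbers $\ell$ and $D(\lambda)$ will bound $\theta_N$ from above and below. Objective $j$ is smoothed at its own scale $b_j=\rho/\lambda_j$. An objective with a small weight is poorly represented in $B(\lambda)$, so it is smoothed more. The next lemma shows that it always has enough slack to allow this.

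**Lemma 2.** *Whenever Step 1 is reached, we have*

$$q_j(d)\le\ell-\rho/\lambda_j\ \ \text{for all } j,\qquad \ell-D(\lambda)\le4m\rho,\qquad \lambda_{\min}\ge\frac1m\Big(\frac{m\rho}{\Delta}\Big)^3. \tag{7}$$

*Consequently, Algorithm 1 returns an $\varepsilon$-solution after $O(\log^2Q)$ iterations.*

*Proof.* By (2), the inequalities hold initially. Assume that they hold at the start of an iteration, and evaluate $\tau$ and $\nu$ at $q(z)$. Put $\xi_j:=\log(\lambda_j/\nu_j)$. Then

$$\tau-q_j(z)=b_j(1+\xi_j),\qquad \nu_jb_j=\rho e^{-\xi_j},\qquad \xi_j\ge\log\lambda_{\min}.$$

Convexity of $q_j$ gives $\ell^+-q_j(d^+)\ge b_j(1+t\xi_j)$. Hence

$$\lambda_j^+\big(\ell^+-q_j(d^+)\big)\ge\rho\,(1+t\xi_j)(1-t+te^{-\xi_j}).$$

If $\xi_j\ge0$, put $s=\min\{\xi_j,1\}$. The product of the last two factors is at least $(1+ts)(1-ts)\ge1-t/2$. If $\xi_j=-s<0$, then $t(2+s)\le1$, and that product is at least

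$$(1-ts)\big(1+ts+ts^2/2\big)=1+\tfrac12ts^2(1-2t-ts)\ge1.$$

This proves the first inequality in (7) for the next iteration.

The quadratic $\langle\lambda^+,q\rangle$ has gradient $\nabla\Phi(z)$ at $z$, and its Hessian satisfies $B(\lambda^+)\succeq B(\lambda)/2$. Thus (6) gives $D(\lambda^+)\ge\langle\lambda^+,q(z)\rangle-tm\rho$. Moreover,

$$\langle\nu,q(z)\rangle=\tau-\rho\sum_j(1+\xi_j)e^{-\xi_j}\ge\tau-m\rho.$$

It follows that $D(\lambda^+)\ge(1-t)D(\lambda)+t\tau-2tm\rho$, and so

$$\ell^+-D(\lambda^+)\le4(1-t)m\rho+2tm\rho=4m\rho^+.$$

The third inequality is preserved because $\lambda^+\ge(1-t)\lambda\ge(1-t/2)^3\lambda$.

At termination, $\max_jq_j(d)\le\ell\le D(\lambda)+\varepsilon\le\theta_N+\varepsilon$. Before termination, $\rho>\varepsilon/(4m)$, and hence

$$\Delta/\rho\le Q^{O(1)},\qquad1/\lambda_{\min}\le Q^{O(1)},\qquad1/t=O(\log Q). \tag{8}$$

The iteration bound now follows from the update of $\rho$. □

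We turn to the implementation of Step 3. Fix an iteration and write

$$\|s\|_\lambda:=\langle B(\lambda)s,s\rangle^{1/2},\qquad\|g\|_*:=\langle B(\lambda)^{-1}g,g\rangle^{1/2},\qquad r:=\sqrt{\rho/\mu}.$$

The function $\Phi$ is $1/2$-strongly convex with respect to $\|\cdot\|_\lambda$. We split each quadratic term into a known part and a remainder:

$$v_j(s):=\tfrac12\langle B_js,s\rangle,\qquad \underline v_j(s):=\tfrac12\max\{0,\langle L_js,s\rangle\},\qquad e_j(s):=v_j(s)-\underline v_j(s).$$

These functions are homogeneous of degree two. By (5),

$$0\le e_j(s)\le\min\Big\{v_j(s),\ \frac{b_j\|s\|_\lambda^2}{2r^2}\Big\}. \tag{9}$$

For a center $y\in\mathbb R^n$ and $\gamma\ge1$, let

$$P_\gamma(z):=\Phi(z)+\frac\gamma2\|z-y\|_\lambda^2,$$

and denote its minimizer by $p_\gamma$. At a point $z$, put $a=q(z)$, $J=Jq(z)$, and $\omega=\omega(a)$. Our local model is

$$\mathcal M(s):=\tfrac12\big[\Psi(a+2Js+2\underline v(s))-\Psi(a)\big]+2\langle\omega,e(s)\rangle+\frac\gamma2\big(\|z+s-y\|_\lambda^2-\|z-y\|_\lambda^2\big). \tag{10}$$

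The unknown Hessians enter $\mathcal M$ only through $B(2\omega+\gamma\lambda)$ and Jacobians of $q$. Therefore $O(1)$ calls determine it. The model is continuous and coercive, because its first term is at least $\langle\omega,Js\rangle$ and its second term is nonnegative.

**Lemma 3.** *Let $G:=P_\gamma(z)-\min P_\gamma$, and let $\hat s$ satisfy $\mathcal M(\hat s)\le\frac12\min\mathcal M$. Put $s=\hat s$ if $\|\hat s\|_\lambda\le r$, and $s=r\hat s/(2\|\hat s\|_\lambda)$ otherwise. Then*

$$P_\gamma(z+s)\le P_\gamma(z)-\tfrac1{224}\min\{G,\gamma r^2\}.$$

*Proof.* The vector $q(z+s)$ is the midpoint of $a+2Js+2\underline v(s)$ and $a+2e(s)$. Since $\|s\|_\lambda\le r$, inequality (9) gives $2e(s)\le b$. Convexity and Lemma 1(b) then yield

$$P_\gamma(z+s)-P_\gamma(z)\le\mathcal M(s). \tag{11}$$

We next bound $\min\mathcal M$. Put $s^*:=p_\gamma-z$ and $a':=q(p_\gamma)$. Since $\nabla P_\gamma(p_\gamma)=0$,

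$$G=\Psi(a)-\Psi(a')-\langle\omega(a'),a-a'\rangle+\langle\omega(a'),v(s^*)\rangle+\frac\gamma2\|s^*\|_\lambda^2.$$

Let $\kappa:=\max\{1,\|s^*\|_\lambda^2/r^2\}$. By (9) and Lemma 1(c), we obtain $\langle\omega,e(s^*)\rangle\le7\kappa G$. For $\alpha\in[0,1/2]$, we also have

$$a+2\alpha Js^*+2\underline v(\alpha s^*)\le(1-2\alpha)a+2\alpha a'.$$

Monotonicity of $\Psi$, together with convexity of $\Psi$ and of the last term in (10), gives

$$\mathcal M(\alpha s^*)\le-\alpha G+14\kappa\alpha^2G.$$

Take $\alpha=1/(28\kappa)$ and use $G\ge\gamma\|s^*\|_\lambda^2/2$ to conclude that

$$\min\mathcal M\le-\frac G{56\kappa}\le-\frac1{112}\min\{G,\gamma r^2\}.$$

With (11), this proves the lemma when $s=\hat s$.

Otherwise, $s=\alpha\hat s$ with $\alpha=r/(2\|\hat s\|_\lambda)<1/2$. We have $\underline v(s)\le\alpha\underline v(\hat s)$ and $e(s)\le\alpha e(\hat s)$. Using monotonicity and convexity once more,

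$$\mathcal M(s)\le\alpha\mathcal M(\hat s)-\frac\gamma2\alpha(1-\alpha)\|\hat s\|_\lambda^2\le-\frac{\gamma r^2}8.$$

The claim again follows from (11). □

The initial gap $P_\gamma(y)-\min P_\gamma$ may be very large. A continuation in $\gamma$ makes the cost depend on the length of the proximal step instead.

**Lemma 4.** *Let $0<\eta\le\gamma r^2$. A point $z$ with $P_\gamma(z)\le\min P_\gamma+\eta$ can be found with*

$$O\Big(\Big(1+\frac{\|z-y\|_\lambda^2}{r^2}\Big)\log\Big(2+\frac{\|\nabla\Phi(y)\|_*}r\Big)+\log\frac{\gamma r^2}\eta\Big)$$

*calls.*

*Proof.* Suppose that we repeat the step of Lemma 3 until it lowers $P_\gamma$ by less than $\eta/224$. At that moment, the gap is below $\eta$. Starting from a gap $G_0$, the number of steps is

$$O\big(1+G_0/(\gamma r^2)+\log(\gamma r^2/\eta)\big). \tag{12}$$

Put $\gamma_i:=2^i\gamma$, and let $I\ge0$ be the least integer with $\gamma_Ir\ge\|\nabla\Phi(y)\|_*$. By strong convexity, the gap of $y$ for $P_{\gamma_I}$ is at most $\gamma_Ir^2$. Starting from $y$, apply the above procedure successively to $P_{\gamma_i}$ with tolerance $\gamma_ir^2$, for $i=I-1,\dots,0$. The point $z'$ that enters stage $i$ satisfies

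$$P_{\gamma_i}(z')\le P_{\gamma_{i+1}}(z')\le P_{\gamma_{i+1}}(p_{\gamma_i})+2\gamma_ir^2=\min P_{\gamma_i}+\frac{\gamma_i}2\|p_{\gamma_i}-y\|_\lambda^2+2\gamma_ir^2.$$

The distance from a proximal point to its center is nonincreasing in the parameter. Hence, by (12), each stage costs $O(1+\|p_\gamma-y\|_\lambda^2/r^2)$ calls. A final run on $P_\gamma$ with tolerance $\eta$ costs $O(1+\log(\gamma r^2/\eta))$ calls. Its output satisfies $\|z-p_\gamma\|_\lambda^2\le2r^2$, which gives the stated bound. □

We now accelerate the proximal steps. A single step may be expensive, but the sum of their squared lengths is small.

**Lemma 5.** *Let $K:=\lceil(m\mu)^{1/3}\rceil$. A point satisfying (6) can be found with $O(K\log^2Q)$ calls.*

*Proof.* Let $z^*$ minimize $\Phi$, and write $G(z):=\Phi(z)-\Phi(z^*)$. Taking $\tau=\ell$ in (3) and using (7), we get $\Phi(d)\le\ell+tm\rho$. Lemma 1(a) gives $\Phi(z^*)\ge D(\lambda)+2tm\rho$. Therefore $G(d)\le4m\rho$.

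*The procedure.* It consists of cycles $i=0,1,\dots$, the first of which starts at $d$. Put

$$\sigma_i:=(3/4)^im\rho,\qquad\gamma:=K^2,\qquad\eta:=\sigma_i/(3K^3)\le\gamma r^2.$$

Cycle $i$ starts from $x^0=u^0$ with $G(x^0)\le4\sigma_i$. For $k=0,\dots,6K-1$, it sets

$$y^k:=(1-1/K)x^k+u^k/K,$$

computes $x^{k+1}$ by Lemma 4 with center $y^k$, and sets $u^{k+1}:=x^k+K(x^{k+1}-x^k)$. The point $x^k$ with the least value of $\Phi$ is tested for (6). If the test fails, that point starts the next cycle.

*Progress in one cycle.* The function $P_\gamma$ with center $y^k$ is $(\gamma+\frac12)$-strongly convex. For every $w\in\mathbb R^n$,

$$\|w-x^{k+1}\|_\lambda^2\le\Big(1+\frac1{2\gamma}\Big)\|w-p_\gamma\|_\lambda^2+(1+2\gamma)\|p_\gamma-x^{k+1}\|_\lambda^2.$$

These two facts imply

$$P_\gamma(x^{k+1})+\frac\gamma2\|w-x^{k+1}\|_\lambda^2\le P_\gamma(w)+(1+2\gamma)\eta.$$

Choose $w=(1-1/K)x^k+z^*/K$, so that $K(w-y^k)=z^*-u^k$ and $K(w-x^{k+1})=z^*-u^{k+1}$. With $E_k:=G(x^k)+\frac12\|u^k-z^*\|_\lambda^2$, convexity of $\Phi$ gives

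$$E_{k+1}+\frac{G(x^k)}K+\frac{K^2}2\|x^{k+1}-y^k\|_\lambda^2\le E_k+\frac{\sigma_i}K.$$

Strong convexity yields $E_0\le3G(x^0)\le12\sigma_i$. Summing, we obtain $E_k\le18\sigma_i$ for all $k$, and

$$\frac1K\sum_{k<6K}G(x^k)+\frac{K^2}2\sum_{k<6K}\|x^{k+1}-y^k\|_\lambda^2\le18\sigma_i. \tag{13}$$

In particular, $\min_kG(x^k)\le3\sigma_i=4\sigma_{i+1}$, as the next cycle requires.

*The number of cycles.* Since $E_k\le18m\rho\le18\Delta$, all points $x^k,u^k,y^k$ lie in the ball $\mathcal B:=\{z:\|z-z^*\|_\lambda\le9\sqrt\Delta\}$. We have

$$\|g_j\|_*^2\le\frac{2\Delta}{m\lambda_{\min}},\qquad B_j\preceq\frac{B(\lambda)}{\lambda_{\min}},\qquad\langle\lambda,q(z^*)\rangle\le\Phi(d)\le5\Delta.$$

By (8), it follows first that $\|z^*\|_\lambda\le Q^{O(1)}\sqrt\Delta$, and then that $\|\nabla q_j\|_*\le Q^{O(1)}\sqrt\Delta$ on $\mathcal B$. Lemma 1(a) and $b_j\ge\rho$ now give, on $\mathcal B$,

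$$\|\nabla\Phi\|_*\le Q^{O(1)}r,\qquad\nabla^2\Phi\preceq B(\omega)+\frac1\rho\sum_j\nu_j\nabla q_j\nabla q_j^T\preceq Q^{O(1)}B(\lambda). \tag{14}$$

Thus $\|\nabla\Phi(z)\|_*^2\le Q^{O(1)}G(z)$ on $\mathcal B$, and (6) holds after $O(\log Q)$ cycles.

*The cost.* In each of these cycles, $\log(\gamma r^2/\eta)=O(\log Q)$. By Lemma 4, (13), and (14), the number of calls in one cycle is

$$O\Big(\Big(K+\frac{m\rho}{K^2r^2}\Big)\log Q\Big)=O\Big(\Big(K+\frac{m\mu}{K^2}\Big)\log Q\Big)=O(K\log Q).\qquad\square$$

**Theorem 6.** *Algorithm 1 is well defined and returns an $\varepsilon$-solution. It executes Step 2 at most $O(\log^2Q)$ times. Outside that step, it makes $O((m\mu)^{1/3}\log^4Q)$ calls (J) and (M).*

*Proof.* Combine Lemmas 2 and 5, noting that $m\mu\ge1$. □

## 4 Two Methods Based on Weighted Hessians

The two methods of this section are instances of Algorithm 1 and differ in how they satisfy (5).

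### 4.1 A Method Using Linear Solves

Since $\lambda_jB_j\preceq B(\lambda)$, condition (5) can be met without any information about the individual Hessians.

**Algorithm 2.** *Run Algorithm 1 with $\mu=1$ and $L_1=\dots=L_m=0$.*

**Theorem 7.** *For any positive definite $B_1,\dots,B_m$ and $0<\varepsilon\le\Delta$, Algorithm 2 finds an $\varepsilon$-solution of (1) with*

$$O\big(m^{1/3}\log^4(m\Delta/\varepsilon)\big)$$

*calls (J) and (S). Each model minimization is a smooth convex problem in at most $m+1$ variables.*

*Proof.* In view of Theorem 6, we only need to avoid calls (M). A product $B(\lambda)s=(Jq(s)-Jq(0))^T\lambda$, and hence the norm $\|s\|_\lambda$, is obtained from calls (J). A dual norm and the number $\Delta$ each take one call (S).

With $w:=2\omega+\gamma\lambda$ and $c:=\gamma B(\lambda)(z-y)$, the model (10) becomes

$$\mathcal M(s)=\tfrac12[\Psi(a+2Js)-\Psi(a)]+\langle c,s\rangle+\tfrac12\langle B(w)s,s\rangle.$$

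It is smooth and strongly convex. Its minimizer lies in the range of $Z:=B(w)^{-1}[J^T,c]$, which one call (S) provides. The restriction of $\mathcal M$ to that range is known, because $Z^TB(w)Z=Z^T[J^T,c]$. □

### 4.2 A Method Using Stored Matrices

When weighted Hessians can be added to one another, a few of them estimate all the $B_j$ at once. Choose a prime $p$ with $m^{1/7}\le p\le2m^{1/7}$. Assign to the objectives distinct polynomials $f_1,\dots,f_m$ of degree at most six over the field $\mathbb F_p$. This is possible because there are $p^7\ge m$ such polynomials.

**Algorithm 3.** *Run Algorithm 1 with $\mu=6/p$. At Step 2, use $p^2+1$ calls (M) to obtain $B(\lambda)$ and*

$$C_{\alpha,\beta}:=\sum_{i:\,f_i(\alpha)=\beta}\lambda_iB_i,\qquad\alpha,\beta\in\mathbb F_p.$$

*Then set*

$$L_j:=\frac1{\lambda_j}\Big(\frac1p\sum_{\alpha\in\mathbb F_p}C_{\alpha,f_j(\alpha)}-\mu B(\lambda)\Big).$$

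Here the model (10) need not be convex. The cost model of section 2.2 allows us to minimize it globally.

**Theorem 8.** *For any positive definite $B_1,\dots,B_m$ and $0<\varepsilon\le\Delta$, Algorithm 3 finds an $\varepsilon$-solution of (1) with*

$$O\big(m^{2/7}\log^4(m\Delta/\varepsilon)\big)$$

*calls (J) and (M).*

*Proof.* Two distinct polynomials of degree at most six agree at no more than six points. Hence

$$\frac1p\sum_\alpha C_{\alpha,f_j(\alpha)}=\lambda_jB_j+\sum_{i\ne j}c_{ij}\lambda_iB_i,\qquad0\le c_{ij}\le\mu.$$

The last sum lies between $0$ and $\mu B(\lambda)$ in the semidefinite order, which proves (5). Moreover, $1/m\le\mu\le3$, and both $p^2$ and $(m\mu)^{1/3}$ are $O(m^{2/7})$. The result follows from Theorem 6. □

### 4.3 Safeguarded Directions

Both methods can supply directions to the globalization scheme of [13]. Let $f(d):=\max_j\langle g_j,d\rangle$, and let $-d_{SD}$ be the element of least norm in the convex hull of the $g_j$. The point $x$ is Pareto critical exactly when $d_{SD}=0$.

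Theorem 8 of [13] concerns twice continuously differentiable objectives and the nonmonotone Armijo rule of that paper. It states that every limit point of the iterates is Pareto critical if all search directions satisfy

$$f(d)\le-\Gamma_1\|d_{SD}\|\|d\|,\qquad\|d\|\ge\Gamma_2\|d_{SD}\|, \tag{15}$$

with fixed $\Gamma_1\in\,]0,1]$ and $\Gamma_2>0$.

**Corollary 9.** *Assume that $x$ is not Pareto critical and that $\alpha I\preceq B_j\preceq\beta I$ for all $j$, with $\alpha>0$. Replace the test at Step 1 by $\max_jq_j(d)\le D(\lambda)/2$. Then Algorithms 2 and 3 stop within the bounds of Theorems 7 and 8 for $\varepsilon=|\theta_N|/2$. Their outputs satisfy (15) with $\Gamma_1=\sqrt{\alpha/(2\beta)}$ and $\Gamma_2=1/(4\beta)$.*

*Proof.* Since $f(d_{SD})=-\|d_{SD}\|^2$, evaluating (1) at $d_{SD}/\beta$ gives $\theta_N\le-\|d_{SD}\|^2/(2\beta)<0$. Steps 2–4 do not use $\varepsilon$, and the new test costs $O(1)$ calls. By (2) and (7), it is passed once $4m\rho\le|\theta_N|/2$. Whenever it is passed,

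$$f(d)+\frac\alpha2\|d\|^2\le\frac{\theta_N}2\le-\frac{\|d_{SD}\|^2}{4\beta}.$$

The arithmetic-geometric mean inequality gives the first condition in (15). The second follows from $-f(d)\le\langle d_{SD},d\rangle$. □

## 5 Lower Bounds

We now show that the exponents in Theorems 7 and 8 are optimal for deterministic methods. The hard instances contain a chain of orthonormal vectors. A good direction must follow the whole chain, and each call reveals at most one further link.

Fix an integer $T\ge1$ and a number $\Lambda>0$. Let $A_1,\dots,A_m$ be positive definite matrices with common orthonormal eigenvectors $u_0,\dots,u_{T+1}$. Write $A_ju_k=a_j^ku_k$, and assume $a^0=\Lambda\mathbf 1$. Let $h^1,\dots,h^{T+1}\in\mathbb R^m$ and $h^{T+2}:=0$. We require

$$\max_jh^k_j\ge m,\qquad a^k\ge4h^k_-+4h^{k+1}_-\quad(1\le k\le T+1),\qquad\sum_{k=1}^{T+1}a^k\le\Lambda\mathbf 1. \tag{16}$$

Define

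$$B_j^{(i)}:=A_j+\sum_{k=1}^ih_j^k(u_{k-1}-u_k)(u_{k-1}-u_k)^T,\qquad B_j:=B_j^{(T+1)},\qquad g_j:=-u_0. \tag{17}$$

**Lemma 10.** *Under (16), all matrices in (17) are positive definite and $|\theta_N|\ge\Delta/4$. Every $d$ orthogonal to $u_{T+1}$ satisfies*

$$\max_jq_j(d)\ge\frac{2\Lambda(T+1)^2}m\,\theta_N.$$

*Proof.* For $d\in\mathbb R^n$, write $d_k:=\langle u_k,d\rangle$. Condition (16) implies $a^0\ge a^1\ge4h^1_-$. Using $(d_{k-1}-d_k)^2\le2d_{k-1}^2+2d_k^2$ on the terms with negative coefficients, we get

$$\langle B_j^{(i)}d,d\rangle\ge\tfrac12\langle A_jd,d\rangle+\sum_{k=1}^i\max\{h^k_j,0\}(d_{k-1}-d_k)^2. \tag{18}$$

This proves positive definiteness and gives $\Delta\le1/\Lambda$.

The vector $d^*:=u_0+\dots+u_{T+1}$ satisfies $\langle B_jd^*,d^*\rangle\le2\Lambda$ for every $j$. Evaluating (1) at $d^*/(2\Lambda)$ yields $\theta_N\le-1/(4\Lambda)\le-\Delta/4$.

If $d_{T+1}=0$, then $|d_{k-1}-d_k|\ge|d_0|/(T+1)$ for some $k$. Choose $j$ with $h_j^k\ge m$. By (18),

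$$q_j(d)\ge-d_0+\frac{md_0^2}{2(T+1)^2}\ge-\frac{(T+1)^2}{2m}\ge\frac{2\Lambda(T+1)^2}m\,\theta_N.\qquad\square$$

Link $k$ disappears from $B(w)$ when $\langle w,h^k\rangle=0$. We therefore need vectors that are orthogonal to given weights and have one large entry and a small negative part. The determinant argument below is the one used for volumetric spanners; see [3].

**Lemma 11.** *Let $m>8T$, let $w^1,\dots,w^T\in\mathbb R^m$, and let $I\subset\{1,\dots,m\}$ have at least $m/2$ elements. There is a vector $h$, supported on $I$ and orthogonal to $w^1,\dots,w^T$, such that*

$$\max_jh_j\ge m,\qquad\|h_-\|_\infty\le8T,\qquad\|h_-\|_1\le m\sqrt{2T}.$$

*Proof.* Put $z_i:=(w_i^1,\dots,w_i^T)$. We claim that every index set $I'$ with more than $2T$ elements has a subset $S$ of size $2T$ with the following property: for each $j\in I'\setminus S$, there are coefficients with $z_j=\sum_{i\in S}c_iz_i$ and $\sum_ic_i^2\le1$.

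Work in the span of $\{z_i:i\in I'\}$, the zero-dimensional case being trivial. Choose $S$ to maximize the determinant of $W_S:=\sum_{i\in S}z_iz_i^T$. This maximum is positive. For $j\in I'\setminus S$, put

$$W:=W_S+z_jz_j^T,\qquad l_i:=\langle W^{-1}z_i,z_i\rangle\quad(i\in S\cup\{j\}).$$

The $2T+1$ numbers $l_i$ sum to at most $T$, and $\det(W-z_iz_i^T)=(1-l_i)\det W$. By the choice of $S$, the number $l_j$ is the smallest of them, so $l_j<1/2$. The coefficients $c_i:=\langle W_S^{-1}z_j,z_i\rangle$ represent $z_j$ and satisfy $\sum_ic_i^2=l_j/(1-l_j)\le1$. This proves the claim.

Let $N:=\lceil m/(8T)\rceil$, so that $2TN<m/2$. Apply the claim $N$ times, starting from $I$ and removing the selected set each time. Choose an index $j$ that remains. Then $z_j$ has $N$ representations whose coefficient vectors $c^1,\dots,c^N$ have disjoint supports of size at most $2T$ and Euclidean norms at most one. Set

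$$h_j:=m,\qquad h_i:=-\frac mN\sum_{l=1}^Nc_i^l\quad(i\ne j).$$

Then $\sum_ih_iz_i=0$, $\|h_-\|_\infty\le m/N\le8T$, and $\|h_-\|_1\le m\sqrt{2T}$. □

The next theorem bounds the fraction $\chi$ of the Newton decrease that $T$ calls can guarantee.

**Theorem 12.** *Let $T\ge1$ and $m>8T$. For every deterministic method that makes at most $T$ calls, there is an instance of (1), with positive definite matrices and $|\theta_N|\ge\Delta/4>0$, on which its output $d$ satisfies $\max_jq_j(d)\ge\chi\theta_N$. One can take:*

*(a) $\chi=32(T+1)^3/m$ and $n=(m+2)T+3$, for calls (J) and (S);*

*(b) $\chi=180(T+1)^{7/2}/m$ and $n=1+(2T+2)(64T+1)^m$, for calls (J) and (M);*

*(c) $\chi=128(T+1)^4/m$ and $n=2T+3$, for calls (J) and (M).*

*Proof.* We describe one adversary and specify its parameters afterwards. We may assume that the method makes exactly $T$ calls.

*The adversary.* Fix a finite set $\mathcal A\subset\mathbb R^m_{++}$ and an orthogonal decomposition

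$$\mathbb R^n=\operatorname{span}\{u_0\}\oplus\bigoplus_{a\in\mathcal A}V_a.$$

Each $V_a$ has dimension $(m+2)T+2$ in case (a), and $2T+2$ in cases (b) and (c). Let $A_j$ act as $\Lambda$ on $u_0$ and as $a_j$ on $V_a$.

The adversary chooses $h^1$ before the first call. On receiving call $i$, it proceeds as follows.

1. It chooses $h^{i+1}$. In case (a), this vector is orthogonal to the weight of call $i$, if there is one. In cases (b) and (c), it is orthogonal to all weights submitted so far.
2. It chooses $a^i\in\mathcal A$ with $a^i\ge4h^i_-+4h^{i+1}_-$.
3. It chooses a unit vector $u_i\in V_{a^i}$ orthogonal to $u_1,\dots,u_{i-1}$ and to all points and right-hand sides submitted so far.
4. It answers with the data $g_j=-u_0$ and $B_j^{(i)}$.

After receiving the output $d$, it chooses $a^{T+1}$ and $u_{T+1}$ in the same way, with $h^{T+2}=0$ and with $u_{T+1}$ also orthogonal to $d$. The dimension of $V_a$ always exceeds the number of orthogonality conditions.

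*Consistency.* We check that answer $i$ is correct for the final matrices $B_j$. The difference $B_j-B_j^{(i)}$ consists of the links $k\ge i+1$, which involve only $u_i,\dots,u_{T+1}$.

For a call (J), the submitted point is orthogonal to all these vectors, so the answer is unchanged. For a call (M), the submitted weight is orthogonal to every $h^k$ with $k\ge i+1$, so the answer is again unchanged.

For a call (S), let $y$ solve $(\sum_jw_jB_j^{(i)}+\sigma I)y=c$. Each $u_k$ with $k\ge i+1$ is an eigenvector of this positive definite matrix and is orthogonal to $c$. It is therefore orthogonal to $y$. Thus the links $k\ge i+2$ annihilate $y$, while link $i+1$ has coefficient $\langle w,h^{i+1}\rangle=0$. Hence $(B(w)+\sigma I)y=c$.

By Lemma 10, it remains to ensure (16) with $2\Lambda(T+1)^2/m=\chi$.

*Case (a).* Let $w$ be the current weight, or $w=\mathbf 1$ if there is none. Choose $j$ minimizing $w_j$. Give the new vector $h$ the entry $m$ at index $j$ and the entry $-mw_j/\sum_{l\ne j}w_l$ at every other index. Then $\langle w,h\rangle=0$ and $\|h_-\|_\infty\le m/(m-1)\le2$. We may take $\mathcal A=\{16\cdot\mathbf 1\}$ and $\Lambda=16(T+1)$.

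*Case (c).* Use Lemma 11 with $I=\{1,\dots,m\}$, padding the list of weights with zeros. We may take $\mathcal A=\{64T\cdot\mathbf 1\}$ and $\Lambda=64(T+1)^2$.

*Case (b).* Here we spread the negative parts over the objectives. Before choosing $h^k$, call $\sum_{l<k}(h^l_-)_j$ the *load* of objective $j$. By induction, the average load is at most $T\sqrt{2T}$. Hence the set $I$ of objectives with load at most $2T\sqrt{2T}$ has at least $m/2$ elements. Choose $h^k$ by Lemma 11 with this set. A load increases only while it is at most $2T\sqrt{2T}$, and then by at most $8T$. Consequently,

$$\sum_{k=1}^{T+1}h^k_-\le\big(2T\sqrt{2T}+8T\big)\mathbf 1\le11T^{3/2}\mathbf 1.$$

Take $\mathcal A=\{1,\dots,64T+1\}^m$ and $a^k:=\lfloor4h_-^k+4h_-^{k+1}\rfloor+\mathbf 1$, with componentwise rounding. Then $\sum_{k=1}^{T+1}a^k\le(88T^{3/2}+T+1)\mathbf 1$, so (16) holds with $\Lambda=90(T+1)^{3/2}$. □

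Combining the upper and lower bounds gives the main result.

**Corollary 13.** *Fix $C>0$, let $m$ be sufficiently large, and let $m^{-C}\le\delta\le1/8$. Consider deterministic methods that find a $\delta\Delta$-solution of (1) for all positive definite instances in all dimensions. Up to a factor $O((1+C)^4\log^4m)$, the least worst-case number of calls is*

$$m^{1/3}\ \text{ with calls (J) and (S)},\qquad m^{2/7}\ \text{ with calls (J) and (M)}.$$

*Proof.* Theorems 7 and 8 give the upper bounds. If $\chi<1/2$ in Theorem 12, the error of the output exceeds $|\theta_N|/2\ge\Delta/8$. Parts (a) and (b) therefore give the lower bounds. □

## 6 Final Remarks

The Newton and Newton-Gradient methods of [13] use $m$ Hessians and one weighted Hessian per iteration, respectively. For positive definite models, our results determine the worst-case cost of closing the gap between them. A deterministic iteration with a bounded number of calls may obtain only an $O(1/m)$ fraction of the Newton decrease. An exact line search does not help, since Lemma 10 also applies to every multiple of the output. About $m^{1/3}$ linear solves with several right-hand sides, or $m^{2/7}$ stored weighted Hessians, are necessary and sufficient to recover that decrease.

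Our bounds count calls in exact arithmetic, and we make no claim about practical running times. Algorithm 2 treats the linear parts of the models through a convex subproblem of dimension at most $m+1$. It is therefore aimed at problems with $n$ much larger than $m$, and it does not improve iteration bounds for linear programming. Positive definiteness is assumed rather than tested. For nonconvex objectives, it can be ensured by a common shift exceeding a known bound on the negative curvature.

Three questions remain open. The first is whether the exponent $2/7$ can be attained with convex subproblems. The second is the correct exponent for calls (J) and (M) when $n$ is polynomial in $m$; Theorems 8 and 12(c) place it between $1/4$ and $2/7$. The third is whether randomization lowers either exponent.
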